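# Time–memory trade-offs for online Partitioned Local Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online partitioned local depth (PaLD), due to Foley and Lee, attaches a test point to the cohesion network of $n$ reference points in $O(n^2)$ time, using a cache of $O(n^2)$ numbers. We show that this cache cannot be shrunk without a nearly proportional loss of speed. Consider algorithms with $M$ bits of memory, arbitrary preprocessing, and random access to the dissimilarities. For $M$ from linear to nearly quadratic, reporting the exact weights of a test point's strong links takes $\Omega(n^4/(M\log n))$ dissimilarity evaluations, and $O(n^4/M)$ suffice.

The same trade-off appears when no weights are requested. Listing the strong neighborhoods of $n$ test points, or the strong links created by one insertion, takes $\Omega(n^4/M)$ evaluations, which is again tight up to one logarithmic factor. The lower bounds are unconditional, allow randomization, and hold for Euclidean data without ties.

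## 1. Introduction

This article determines how much memory is needed to make partitioned local depth fast. PaLD [6] converts dissimilarities into a weighted network, together with a threshold that separates strong links from weak ones. Its direct implementation takes cubic time. Foley and Lee [12] showed that, once the sizes of the $\binom n2$ local foci of a reference set are cached, the strong links of a test point and their weights can be found exactly in quadratic time.

They thus save a factor of $n$ in time by keeping a quadratic table. One might hope that a much smaller summary would do, especially since the reference data can be reread from disk. We prove that it would not, however long the summary takes to compute.

### 1.1. Related Work

The closest earlier lower bound is due to Devarakonda and Ballard [11]. They show that PaLD moves $\Omega(n^3/\sqrt M)$ words between a fast memory of $M$ words and an unbounded writable memory. Their bound concerns algorithms that execute the three nested loops of the definition. Ours concern all algorithms, with a limit on the total writable memory. Some such limit is needed: Baron et al. [4] observe that $O(n^2\log n)$ comparisons suffice when all rank tables are stored.

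We use the method of Borodin and Cook [9]; see [5] for a recent account. With this method, Abrahamson [2] proved an $\Omega(n^4/M)$ bound for the exact product of three matrices. Cohesion resembles a triple product, but a strong link reveals only one bit about a nonlinear perturbation of an entry, so his theorem does not apply. The bounds for Boolean and thresholded matrix–vector products in [3, 14] use an unstructured matrix, whereas the matrix available here is a Kronecker product. Lemma 4.6 supplies the estimate needed in that case.

Our proof for weights borrows sparse random inputs from [1] and rows with private positions from [14]. Separating sums of unit fractions by prime denominators is classical [8]. Trade-offs between a cache and probes to a read-only input are studied for matrix problems in [10, 13].

### 1.2. Summary of Contribution

Logarithms are to base two. The letters $c$ and $C$ denote positive absolute constants, and $n$ is always sufficiently large.

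**Theorem 1.** *Let $Cn\le M\le cn^2/\log n$. With $M$ bits of memory and arbitrary preprocessing, the number of dissimilarity evaluations needed to report the strong links of a test point with their exact weights is $\Omega(n^4/(M\log n))$. For dissimilarities of $O(\log n)$ bits, it is $O(n^4/M)$.*

Exact weights are long fractions, and the proof uses this. We therefore also treat limited precision and two tasks whose output is only a list of links. Table 1 collects the results.

**Table 1.** Evaluations needed with $M$ bits of memory, in the ranges given in Section 2.2.

| Output | Lower bound | Upper bound |
|---|---|---|
| Exact weights, one test point | $n^4/(M\log n)$ | $n^4/M$ |
| Weights to $b$ bits, one test point | $n^3b/(M\log n)$ | $n^3b/M+n^3\sqrt{(\log n)/M}$ |
| Strong neighborhoods, $n$ test points | $n^4/M$ | $(n^4\log n)/M$ |
| Strong links created by one insertion | $n^4/M$ | $(n^4\log n)/M$ |

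### Organization of the paper

Section 2 gives the model, the precise statements and the matching algorithm. Section 3 applies them to online PaLD. Proofs appear in Section 4, and Section 5 discusses limitations.

## 2. A bounded-memory formulation of PaLD

### 2.1. Review of PaLD

Consider $N$ points with a symmetric dissimilarity $\mathrm d$ such that $\mathrm d(x,x)<\mathrm d(x,y)$ for $y\ne x$. The *local focus* of distinct points $x,y$ and its size are
$$U_{x,y}=\{z:\min(\mathrm d(z,x),\mathrm d(z,y))\le \mathrm d(x,y)\},\qquad V_{x,y}=|U_{x,y}|.$$
The *cohesion* of $v$ to $x$ is $\gamma_{x,v}/(N-1)$, where
$$\gamma_{x,v}=\sum_{y\ne x}\frac{I(v\in U_{x,y})\,I(v,x,y)}{V_{x,y}}.\tag{2.1}$$
Here $I(v,x,y)$ is $1$, $\frac12$ or $0$ according as $\mathrm d(v,x)$ is less than, equal to or greater than $\mathrm d(v,y)$. Without ties, and for $v\neq x$, the point $y$ contributes exactly when $xv$ is the shortest side of the triangle $xvy$ (compare [11]). In that case
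$$\gamma_{x,v}=\sum_{y\notin U_{x,v}}\frac1{V_{x,y}}.\tag{2.2}$$

Let $\Sigma$ be the sum of $1/V_{x,y}$ over unordered pairs. The *weight* of a link and the *threshold* are
$$w_{x,v}=\frac{\min(\gamma_{x,v},\gamma_{v,x})}{N-1},\qquad \tau=\frac{\Sigma}{N(N-1)}.$$
A link is *strong* if $w_{x,v}\ge\tau$, that is, if its *margin*
$$\mu_{x,v}=N(N-1)(w_{x,v}-\tau)=N\min(\gamma_{x,v},\gamma_{v,x})-\Sigma\tag{2.3}$$
is nonnegative.

In the online setting, $S$ is a reference set of $n$ points, $t$ is a test point, and $T=S\cup\{t\}$. Superscripts indicate the dataset.

### 2.2. Queries with bounded memory

An *evaluation* returns the dissimilarity of two named points. An algorithm with *memory $M$* has at most $2^M$ states. Its state determines whether it makes an evaluation (and which one), prints a symbol, or halts. The state and the result of any evaluation determine the next state. Thus $M$ covers both cache and workspace, while the input and all internal computation are free.

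The initial state may be any function of the input. This permits arbitrary preprocessing, even with advance knowledge of the test points. The output is a write-only sequence of self-delimiting *records*, each naming a link and, when required, its weight. Records may appear in any order, but no link may appear twice.

A randomized algorithm is a distribution over such algorithms that is correct with probability at least $2/3$ on each input. This covers polynomial-time coin-flipping programs, at the cost of $O(\log n)$ bits for a pointer into the random string. We write $Q$ for the worst-case number of evaluations. Running time is at least $Q$, and one relative comparison can be simulated by two evaluations.

Call a link *clearly strong* if $w\ge\tau+n^{-3}$ and *clearly weak* if $w\le\tau-n^{-3}$. In each of the following tasks, no link that is clearly weak in the extended dataset may be reported.

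- **Weights$(b)$.** Report every clearly strong link of $t$ in $T$, with its weight to within $2^{-b}$.
- **Neighborhoods.** Given at most $n$ test points, report for each test point $t$ its clearly strong links in $S\cup\{t\}$.
- **Update.** Report every link that is clearly weak in $S$ and clearly strong in $T$.

An *exact query* reports precisely the strong links of $t$, with exact weights, so it solves Weights$(n)$. Listing either the whole strong network of $T$ or just its new links solves Update.

**Theorem 2.1.** *If $4\log n\le b\le n$ and $b\le M\le c\,nb/\log n$, then every randomized algorithm for Weights$(b)$ has*
$$Q=\Omega\!\left(\frac{n^3b}{M\log n}\right).$$

**Theorem 2.2.** *If $\log n\le M\le cn^2$, then every randomized algorithm for Neighborhoods or Update has $Q=\Omega(n^4/M)$.*

Both theorems hold when each extended dataset lies in $\mathbb R^n$ and its distances are distinct integers of $O(\log n)$ bits.

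**Example.** Suppose three foci in (2.2) have sizes $5$, $7$ and $11$, and each may lose one point. The sum then increases by a subset sum of $\frac1{20},\frac1{42},\frac1{110}$. The eight subset sums are distinct, so a single weight tells us which foci changed. The proof of Theorem 2.1 does this with up to $\Theta(n/\log n)$ primes, and arranges that detecting each change requires a long search. $\square$

For the upper bounds we use Algorithm 2.1. It is a variant of the blocked pairwise algorithm of [11] that recomputes focus sizes instead of writing partial results to a larger memory.

> **Algorithm 2.1. Sweep$(X,W)$, for sets of at most $k$ points.**
>
> 1. Store $\mathrm d(x,v)$ for $x\in X$ and $v\in W$. Set accumulators for $\gamma_{x,v}$ and $\gamma_{v,x}$ to zero.
> 2. Partition the dataset into $\lceil N/k\rceil$ blocks of size at most $k$. For each block $Y$:
>    - Store $\mathrm d(u,y)$ for $u\in X\cup W$ and $y\in Y$.
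>    - For each point $z$ in turn, evaluate its dissimilarities to $X\cup W\cup Y$, and count it toward each $V_{u,y}$ with $z\in U_{u,y}$.
>    - Add the terms of (2.1) with $y\in Y$ to the accumulators.

**Theorem 2.3.** *For dissimilarities of $O(\log n)$ bits, deterministic algorithms without preprocessing achieve the following.*

1. *An exact query with $Q=O(n^4/M)$, if $Cn\le M\le n^2/\log n$.*
2. *Weights$(b)$ with $Q=O\big(n^3b/M+n^3\sqrt{(\log n)/M}\big)$, if $b\ge4\log n$ and $Cb\le M\le n^2$.*
3. *Neighborhoods and Update with $Q=O((n^4\log n)/M)$, if $C\log n\le M\le n^2$.*

Theorem 1 follows from Theorem 2.1 with $b=n$ and Theorem 2.3(1).

## 3. Applications

### 3.1. Exact online queries

The cache of [12] occupies $O(n^2\log n)$ bits. By Theorem 2.1, any algorithm answering exact queries in $O(n^2)$ time needs $\Omega(n^2/\log n)$ bits, even with free storage for the entire dissimilarity matrix. With only $O(n)$ words of $O(\log n)$ bits, a query takes $\Omega(n^3/\log^2n)$ time. Up to logarithms, that is the cost of running PaLD from scratch.

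The exponent of the query time cannot be improved either. Some exact answers occupy $\Omega(n^2/\log n)$ bits, since otherwise the initial state could hold the answer and give $Q=0$. Printing such an answer takes $\Omega(n^2/\log^2n)$ word operations.

### 3.2. Classifying many test points

The algorithm of [12] evaluates only $O(n)$ new dissimilarities per test point. Theorem 2.2 shows that any algorithm listing strong neighborhoods at this rate needs $\Omega(n^2)$ bits. With less memory, the amortized cost over a suitable sequence of $\Theta(n)$ test points is $\Omega(n^3/M)$ evaluations each. This remains true if the cache is revised between queries.

### 3.3. Maintaining the cohesion network

Appendix A.2 of [12] discusses maintaining the full network and notes that a point inserted deep inside $S$ changes many foci. Our hard instance for Update inserts a point so distant that it enters no existing focus. That point nevertheless creates $\Omega(n^2)$ strong links among the reference points. With $O(n^{2-\delta})$ bits, for fixed $0<\delta<2$, finding them takes $\Omega(n^{2+\delta})$ evaluations.

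## 4. Derivations and proofs

### 4.1. A family of Euclidean datasets

Both lower bounds use one construction on $N$ points. Put $\nu=\lfloor N/100\rfloor$, and let $f$ be the power of two in $(N/4,N/2]$. The dataset consists of:

- a *core* of $\nu$ points, divided into nonempty groups $X,Y,Z,W$;
- points $o_1,\dots,o_{N-f-\nu}$;
- a further group $F$ of $f$ points.

The parameters are sets $A(x)\subseteq Z$ for $x\in X$, sets $A(y)\subseteq Z$ for $y\in Y$, and sets $A(v)\subseteq Y$ for $v\in W$. Assign a level to each pair as follows, where $x,y,z,v$ range over $X,Y,Z,W$.

| Level | Pairs |
|---|---|
| $0$ | two points in the same one of $X,Y,Z,W,F$ |
| $1$ | $xz$ with $z\notin A(x)$; $yz$ with $z\notin A(y)$ |
| $2$ | $vy$ with $y\notin A(v)$ |
| $3$ | $vx$ |
| $4$ | $vy$ with $y\in A(v)$ |
| $5$ | $xy$ |
| $6$ | $xz$ with $z\in A(x)$; $yz$ with $z\in A(y)$; $vz$ |
| $6+i$ | $o_i$ with a core point or with $o_j$, $j<i$ |
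| $N$ | a point of $F$ with a point outside $F$ |

Number the points, and list the pairs by their larger number and then their smaller number. We may reorder the pairs inside $F$ among the positions they occupy. Define the dissimilarity of a pair to be
$$N^6+N^2\cdot(\text{its level})+(\text{its position in the list}),$$
and put $\mathrm d(u,u)=0$. Distinct pairs receive distinct integers, and a lower level means a smaller dissimilarity. We also allow one extra *distant point*, all of whose pairs have level $N+1$.

These dissimilarities are Euclidean, by the standard perturbation of a regular simplex (compare [7]). The matrix with entries $1-\mathrm d(u,u')^2/N^{12}$ has unit diagonal and off-diagonal entries $O(N^{-3})$. It is diagonally dominant, hence the Gram matrix of unit vectors. Scaling those vectors by $N^6/\sqrt2$ realizes $\mathrm d$.

**Lemma 4.1.** *Without the distant point, there is $\Gamma\in[3,6]$, depending only on $N$, such that for all $x\in X$ and $v\in W$,*
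$$\min(\gamma_{x,v},\gamma_{v,x})=\gamma_{x,v}=\Gamma+\frac{|A(x)|}{\nu}+\sum_{y\in A(v)}\frac1{\nu-|A(x)\cap A(y)|}.\tag{4.1}$$
*If $W=\{v\}$ and all the sets $A(y)$ have equal size, then $\Sigma$ depends on $A(v)$ only through $|A(v)|$.*

*Proof.* The focus of a pair from two different core groups contains both groups and lies in the core. Reading the remaining members from the table gives
$$\begin{aligned}
U_{x,v}&=\text{core}\setminus(A(x)\cup A(v)),\\
U_{x,y}&=\text{core}\setminus(A(x)\cap A(y)),\\
U_{v,y}&=\text{core}\setminus A(y)&&\text{if }y\in A(v),\\
U_{v,y}&=\text{core}\setminus(A(y)\cup X)&&\text{if }y\notin A(v).
\end{aligned}$$
The focus of a pair at level $6$, $6+i$ or $N$ has size $\nu$, $\nu+i$ or $N$, respectively.

Now apply (2.2). Points outside the core contribute
$$\Gamma=\sum_{i=1}^{N-f-\nu}\frac1{\nu+i}+\frac fN$$
to both $\gamma_{x,v}$ and $\gamma_{v,x}$. This lies between $\ln\frac{N}{2(\nu+1)}\ge3$ and $\ln\frac N\nu+\frac12\le6$. Each $z\in A(x)$ contributes $1/\nu$ to both. Each $y\in A(v)$ contributes $1/V_{x,y}$ to the first and $1/V_{v,y}\ge1/V_{x,y}$ to the second. This proves (4.1).

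If $W=\{v\}$, then $v$ lies in no focus of level $0$ or $1$. All other focus sizes were listed above. Only the $V_{x,v}$ and $V_{v,y}$ depend on $A(v)$, and the sum of their reciprocals depends only on $|A(v)|$. $\square$

The group $F$ lets us move the threshold without changing (4.1).

**Lemma 4.2.** *There is a sequence of at most $N^4$ orders of the pairs in $F$ with the following properties, for every choice of the sets $A(\cdot)$ and without the distant point. The first order gives $\Sigma\le2N$. For every $\sigma\in[2N,8N]$, some order gives $|\Sigma-\sigma|\le1/6$.*

*Proof.* Start with the original order. Within a group, the focus of its $i$th and $j$th points, $i<j$, contains its first $j$ points. So the pairs within a group contribute at most the size of that group to $\Sigma$.

Pairs between core groups of sizes $a,a'$ contribute at most $aa'/(a+a')\le(a+a')/4$, for a total of at most $3\nu/4$. Each level $6+i$ contributes less than $1$, and level $N$ contributes at most $N/4$. Hence $\Sigma\le N+3\nu/4+N/4\le2N$.

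For the last order, identify $F$ with $\{0,1\}^r$ and list its pairs by decreasing length of common prefix. For $1\le j\le r$, there are $f2^{j-2}$ pairs whose common prefix has length $r-j$, and each has focus size at most $2^j$. Hence $\Sigma\ge rf/4>8N$.

Pass from the first order to the last by fewer than $N^4$ adjacent transpositions. A transposition changes only the foci of the two exchanged pairs, each by at most one point. Foci have at least two points, so $\Sigma$ changes by at most $2(\frac12-\frac13)=\frac13$. It therefore passes within $1/6$ of $\sigma$. $\square$

### 4.2. From unpredictable records to a trade-off

The next lemma is the Borodin–Cook argument [9] in the form we need. Let $B$ be a random finite array. Suppose the input is determined by $B$ and an order $\theta(B)$ from Lemma 4.2. Suppose also that, for each fixed order, every dissimilarity depends on at most one entry of $B$.

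Fix a set of *marked* links, and call their records marked. In each application we will specify when a $k$-tuple of marked records is *valid for $B$*.

**Lemma 4.3.** *Let $M\ge\log n$, and assume the following.*

1. *Conditional on any values of any set of at most $q$ entries of $B$, each fixed $k$-tuple is valid with probability at most $e^{-5M}$.*
2. *With probability at least $9/10$, every correct output yields at least $R$ valid tuples when its marked records are cut into consecutive $k$-tuples.*

*Then every randomized algorithm with memory $M$ has $Q\ge Rq$.*

*Proof.* By averaging, fix a deterministic algorithm that is correct with probability at least $2/3$ over $B$.

Fix a state and an order. Run the algorithm from that state, using that order, until it prints $k$ marked records. Abandon the run if it tries to exceed $q$ evaluations or never prints that many records. This procedure is a decision tree reading at most $q$ entries of $B$. Applying assumption 1 at each leaf shows that it prints a valid tuple with probability at most $e^{-5M}$.

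The probability that any of these trees prints a valid tuple is at most $2^MN^4e^{-5M}\le1/2$. Since $\frac13+\frac1{10}+\frac12<1$, there is a $B$ for which the algorithm is correct, its output yields $R$ valid tuples, and no tree prints a valid tuple.

Cut the execution on this input at the end of each tuple. A piece that prints a valid tuple must make more than $q$ evaluations, since otherwise the tree for its starting state and $\theta(B)$ would print that tuple. $\square$

### 4.3. The lower bound for weights

Use the construction as $T$, with $N=n+1$, $W=\{t\}$, $A(t)=Y$, and the first order of Lemma 4.2. By (4.1), every link from $t$ to $X$ has margin at least $3N-2N=N$, so it must be reported. Mark these links.

Set
$$m=\Big\lfloor\frac\nu5\Big\rfloor,\qquad g=\Big\lfloor\min\Big\{\frac b{4\log n},\frac\nu{4\ln\nu}\Big\}\Big\rfloor,\qquad h=\Big\lfloor\frac mg\Big\rfloor,$$
$$k=\Big\lceil\frac{640M}g\Big\rceil,\qquad \Delta=\Big\lfloor\frac m{100k}\Big\rfloor.$$
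Then $g=\Theta(b/\log n)$, $h\ge16$, $m/2\le gh\le m$, and $k=\Theta(M/g)$. If the constant $c$ in Theorem 2.1 is small enough, then also $\Delta\ge64$ and $m/200\le k\Delta\le m/100$.

Take $|X|=m$, and let $Y$ consist of blocks $Y_1,\dots,Y_g$ of size $h$. Write $Z=Z_1\sqcup Z_2$ with $|Z_1|=m$, so that $|Z_2|\ge\nu/3$. By the prime number theorem, there are distinct primes $p_1,\dots,p_g$ in $(2\nu/3,\nu]$.

**Lemma 4.4.** *There are sets $E_x\subseteq Z_1$, for $x\in X$, of size at most $\Delta$ with the following property. For every $K\subseteq X$ of size $k$, at least $\frac34k\Delta$ points belong to exactly one $E_x$ with $x\in K$.*

*Proof.* Form each $E_x$ from $\Delta$ independent uniform draws. For a fixed $K$, each of the $k\Delta$ draws repeats an earlier one with conditional probability at most $1/100$. The probability of at least $s=\lceil k\Delta/8\rceil$ repeats is at most
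$$\binom{k\Delta}{s}100^{-s}\le(8e/100)^s\le2^{-k\Delta/4}.$$
There are at most $(em/k)^k\le(200e\Delta)^k<2^{k\Delta/4}$ choices of $K$. So some outcome has fewer than $k\Delta/8$ repeats for every $K$. The draws whose value is not unique number at most twice the repeats, which leaves at least $\frac34k\Delta$ unique values. $\square$

Fix such sets. Let $B\in\{0,1\}^{Z_1\times Y}$ have independent entries, each equal to $1$ with probability $\rho=1/(\Delta h)$. Put $A(x)=E_x\cup Z_2$. For $y\in Y_j$, let $A(y)$ consist of the $z\in Z_1$ with $B_{zy}=1$, together with $\nu-p_j$ fixed points of $Z_2$. Each dissimilarity depends on at most one entry of $B$.

Writing $\delta_{xy}=\sum_{z\in E_x}B_{zy}$, formula (4.1) becomes
$$n\,w_{x,t}=\Gamma+\frac{|A(x)|}\nu+\sum_{j=1}^g\sum_{y\in Y_j}\frac1{p_j-\delta_{xy}}.\tag{4.2}$$

Call $B$ *typical* if, for every $x$, at most $gh/8$ points $y$ have $\delta_{xy}>0$. For fixed $x$, the events $\delta_{xy}>0$ are independent and have probability at most $1/h\le1/16$. By Hoeffding's inequality, $B$ is typical with probability at least $1-me^{-gh/128}\ge9/10$.

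**Lemma 4.5.** *Fix $K\subseteq X$ of size $k$ and numbers $\hat w_x$ for $x\in K$. Condition on any values of a set $J$ of at most $k\Delta gh/4$ entries of $B$. The probability that $B$ is typical and $|w_{x,t}-\hat w_x|\le2^{-b}$ for all $x\in K$ is at most $e^{-kg/128}$.*

*Proof.* For $x\in K$, let $P_x$ be the part of $E_x$ that lies in no other $E_{x'}$ with $x'\in K$. Condition further on all entries in rows outside $\bigcup_{x\in K}P_x$.

Call $(x,y)\in K\times Y$ *spoiled* if an entry fixed so far has $B_{zy}=1$ with $z\in E_x$. If some $x$ lies in more than $gh/8$ spoiled pairs, then $B$ is not typical and there is nothing to prove. Assume otherwise.

Call an entry $(z,y)\notin J$ *live* if $z\in P_x$ for some $x\in K$ and $(x,y)$ is not spoiled. The number of live entries is at least
$$\left(\tfrac34-\tfrac14-\tfrac18\right)k\Delta gh=\tfrac38k\Delta gh.$$
Condition on all remaining entries that are not live. For a spoiled pair, $\delta_{xy}$ is now fixed. For any other pair, it is the number of ones among the live entries of $P_x\times\{y\}$.

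Define *cell* $(x,j)$ to be the set of live entries in $P_x\times Y_j$. The $kg$ cells are disjoint, and each has size at most $\Delta h$. Hence at least $kg/4$ of them have size at least $\Delta h/8$. Call these *rich*. By (4.2),
$$n\,w_{x,t}=\text{constant}_x+\sum_{j=1}^g\xi_{xj},$$
where $\xi_{xj}$ depends only on cell $(x,j)$ and is normalized to be $0$ when that cell contains no ones. These variables are independent. When the cell contains exactly one $1$, the variable $\xi_{xj}$ equals
$$\eta_j=\frac1{p_j-1}-\frac1{p_j}=\frac1{p_j(p_j-1)}.$$

A rich cell of size $s$ has $1/8\le s\rho\le1$. It contains no ones with probability $(1-\rho)^s\ge1/4$, and exactly one with probability $s\rho(1-\rho)^{s-1}\ge1/32$. We may therefore generate its variable in two stages. With probability $1/16$, declare the cell *fair* and draw $\xi_{xj}$ uniformly from $\{0,\eta_j\}$. Otherwise draw from the residual distribution. Do this independently for all rich cells, and condition on which cells are fair and on the variables of all other cells.

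A nontrivial combination of the $\eta_j$ with coefficients in $\{-1,0,1\}$ is nonzero, because the largest prime $p_j$ involved divides exactly one of the denominators involved. Its absolute value is thus at least $\prod_j\eta_j\ge\nu^{-2g}$. Distinct outcomes of the fair cells of $x$ consequently give weights that differ by at least
$$n^{-1}\nu^{-2g}>2n^{-4g}\ge2\cdot2^{-b}.$$
At most one joint outcome of the fair cells makes all $k$ estimates accurate. Averaging over which cells are fair, the required probability is at most
$$\mathbb E\,2^{-\#\{\text{fair cells}\}}\le(31/32)^{kg/4}\le e^{-kg/128}.\qquad\square$$

**Proof of Theorem 2.1.** Declare a tuple valid if $B$ is typical and the tuple gives $k$ distinct marked links with weights accurate to $2^{-b}$. Since $kg/128\ge5M$, Lemma 4.5 gives assumption 1 of Lemma 4.3 with $q=k\Delta gh/4\ge m^2/1600$. All $m$ marked links must be reported, so assumption 2 holds with $R=\lfloor m/k\rfloor$. Therefore
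$$Q=\Omega(m^3/k)=\Omega\!\left(\frac{n^3b}{M\log n}\right).\qquad\square$$

### 4.4. The lower bound for lists of links

In this subsection, $m$ is the largest power of two not exceeding $N/10^5$. Let $H$ be an $m\times m$ Hadamard matrix, let $B$ be uniform on $\{-1,1\}^{m\times m}$, and put
$$\Phi=HBH/m.$$
The linear map $B\mapsto\Phi$ is orthogonal, and all its coefficients are $\pm1/m$. In particular,
$$\sum_{i,a}\Phi_{ia}^2=m^2.\tag{4.3}$$

We first show that half of $B$ is not enough to identify many entries of $\Phi$ that are small on average and include no very negative entry. We use the following case of Talagrand's convex distance inequality [15, Theorem 4.1.1]. If $\beta$ is uniform on $\{-1,1\}^s$ and $\mathcal A$ is a nonempty subset of this cube, then, with Euclidean distance,
$$\Pr(\mathcal A)\;\mathbb E\exp\!\big(\operatorname{dist}(\beta,\operatorname{conv}\mathcal A)^2/16\big)\le1.\tag{4.4}$$

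**Lemma 4.6.** *For every $L\ge0$ there is $\alpha>0$ such that the following holds for all large $m$. Fix a set $K$ of $k$ positions, and condition on any values of at most $m^2/2$ entries of $B$. Then*
$$\Pr\Big(\min_{\kappa\in K}\Phi_\kappa\ge-L\ \text{ and }\ \sum_{\kappa\in K}\Phi_\kappa^2\le4k\Big)\le e^{-\alpha k}.$$

*Proof.* Let $\beta$ be the vector of the $s\ge m^2/2$ unfixed entries. Write $\Phi_K=\phi+\Psi\beta$, where $\phi$ is fixed and $\Psi$ is a submatrix of an orthogonal matrix. Let
$$\mathcal C=\{u\in\mathbb R^K:\ \min_\kappa u_\kappa\ge-L,\ \|u\|\le2\sqrt k\},$$
and let $\mathcal A$ be the set of $\beta$ with $\Phi_K\in\mathcal C$. We may assume that $\mathcal A$ is nonempty.

Since $\mathcal C$ is convex, the affine map $\beta\mapsto\phi+\Psi\beta$ sends $\operatorname{conv}\mathcal A$ into $\mathcal C$. The map does not increase distances. Thus (4.4) and Jensen's inequality give
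$$\Pr(\mathcal A)\le\exp\!\big(-\mathbb E\operatorname{dist}(\Phi_K,\mathcal C)^2/16\big).$$
It remains to bound the expectation from below.

If $\|\phi\|\ge3\sqrt k$, then by convexity the expectation is at least $\operatorname{dist}(\phi,\mathcal C)^2\ge k$.

Otherwise at least $k/2$ coordinates have $\phi_\kappa\le5$. Each $(\Psi\beta)_\kappa$ is a sum of $s$ independent signs divided by $m$, with variance in $[\frac12,1]$. By the central limit theorem, it is at most $-L-6$ with probability at least some $\alpha_0=\alpha_0(L)\in(0,1)$, uniformly for large $m$. When this happens at one of the chosen coordinates, $\Phi_\kappa\le-L-1$, and that coordinate adds at least $1$ to the squared distance from every point of $\mathcal C$. The expectation is therefore at least $\alpha_0k/2$.

In both cases, $\alpha=\alpha_0/32$ works. $\square$

**Encoding $\Phi$ in the margins.** Let $i,j,l,a$ range over $\{1,\dots,m\}$ and $s$ over $\{-1,1\}$. Take $X=\{x_i\}$ and $Y=\{y_{j,s}\}$. The group $W$ will be either $\{v_1,\dots,v_m\}$ or a single $v_a$. Let $Z$ consist of points $z_{l,s}$ and enough other points to fill the core. Put
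$$A(x_i)=\{z_{l,H_{il}}\}_l,\qquad A(y_{j,s})=\{z_{l,sB_{lj}}\}_l,\qquad A(v_a)=\{y_{j,H_{ja}}\}_j.$$
All these sets have size $m$, and each dissimilarity depends on at most one entry of $B$. Mark the links $x_iv_a$.

With $G=HB$, we have $|A(x_i)\cap A(y_{j,s})|=(m+sG_{ij})/2$. Put $\nu_0=\nu-m/2$. By (4.1),
$$\gamma_{x_i,v_a}=\Gamma+\frac m\nu+\sum_j\frac1{\nu_0-G_{ij}H_{ja}/2}\in[3,7].$$
Apply the identity
$$\frac1{\nu_0-u}=\frac1{\nu_0}+\frac u{\nu_0^2}+\frac{u^2}{\nu_0^2(\nu_0-u)}$$
to each summand. Together with (2.3), this gives
$$\mu_{x_i,v_a}=(N\gamma_0-\Sigma)+\Lambda(\Phi_{ia}+\epsilon_{ia}),\tag{4.5}$$
where
$$\gamma_0=\Gamma+\frac m\nu+\frac m{\nu_0},\qquad \Lambda=\frac{Nm}{2\nu_0^2},\qquad 0\le\epsilon_{ia}\le\frac{\sum_jG_{ij}^2}{2m(\nu-m)}.$$
Here $3\le\gamma_0\le7$. Since $N/101\le\nu_0\le N/100$, we also have $1/40\le\Lambda\le1/19$.

Now call $B$ *typical* if $\sum_jG_{ij}^2\le11m^2$ for every $i$. For fixed $i$, the summands are independent, with mean $m$ and variance at most $2m^2$. Chebyshev's inequality and a union bound show that $B$ is typical with probability at least $49/50$. For typical $B$, every $\epsilon_{ia}$ is at most $1$, and so
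$$|\Phi_{ia}|\le2\quad\Longrightarrow\quad|\Lambda(\Phi_{ia}+\epsilon_{ia})|\le1/6.\tag{4.6}$$

**Proof of Theorem 2.2.** For each task we choose the order $\theta(B)$ so that, when $B$ is typical, every correct output has the following property.

> $(*)$ It contains every marked link with $|\Phi_{ia}|\le2$, and no marked link with $\Phi_{ia}<-300$.

A margin of at least $1/2$ makes a link clearly strong, and a margin of at most $-1/2$ makes it clearly weak.

*Neighborhoods.* Take $N=n+1$. The $m$ datasets with $W=\{v_a\}$ share the reference set $S$ obtained by deleting $v_a$. Use $v_1,\dots,v_m$ as test points. By Lemma 4.1, these datasets have the same $\Sigma$ under any given order on $F$. Choose the order by Lemma 4.2 with $\sigma=N\gamma_0-1$.

By (4.5) and (4.6), a marked link with $|\Phi_{ia}|\le2$ has margin at least $2/3$. A marked link with $\Phi_{ia}<-300$ has margin at most $7/6-299/40<-1/2$. This proves $(*)$.

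*Update.* Take $N=n$, let $S$ be the dataset with $W=\{v_1,\dots,v_m\}$, and let $t$ be the distant point. Choose the order by Lemma 4.2 with $\sigma=N\gamma_0+2$.

The point $t$ enters no old focus, and every new focus is all of $T$. Its insertion therefore adds $1/(n+1)$ to each $\gamma_{u,u'}$ with $u,u'\in S$, and adds $n/(n+1)$ to $\Sigma$. For a marked link, (2.3) gives
$$\mu^T_{x_i,v_a}-\mu^S_{x_i,v_a}=\gamma^S_{x_i,v_a}+\frac1{n+1}\in[3,8].$$
If $|\Phi_{ia}|\le2$, then $\mu^S\in[-7/3,-5/3]$ and $\mu^T\ge2/3$, so the link must be reported. If $\Phi_{ia}<-300$, then $\mu^T\le-11/6-299/40+8<-1/2$, so it must not be. This again proves $(*)$.

*Counting valid tuples.* Take $\alpha$ from Lemma 4.6 with $L=300$, and let $k=\lceil5M/\alpha\rceil$. If $c$ is small enough, then $k\le m^2/4$. Declare a tuple valid if it names $k$ distinct marked links whose entries of $\Phi$ are all at least $-300$ and have sum of squares at most $4k$. Lemma 4.6 gives assumption 1 of Lemma 4.3 with $q=m^2/2$.

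By (4.3), at least $3m^2/4$ positions have $|\Phi_{ia}|\le2$. For typical $B$, property $(*)$ therefore gives at least $m^2/(2k)$ complete tuples in every correct output. By (4.3) again, at most $m^2/(4k)$ of them have sum of squares exceeding $4k$, and by $(*)$ the rest are valid. Assumption 2 holds with $R=m^2/(4k)$. Hence
$$Q\ge\frac{m^4}{8k}=\Omega(n^4/M).\qquad\square$$

### 4.5. The upper bounds

**Proof of Theorem 2.3.** For $k\le N$, one sweep handles $O(N/k)$ blocks with $O(kN)$ evaluations each. It therefore makes $O(n^2)$ evaluations. Apart from its accumulators, it uses $O(k^2\log n)$ bits. It encounters every $V_{x,y}$ with $x\in X$, so letting $X$ run through a partition computes $\Sigma$ in $O(n/k)$ sweeps.

For one test point, first compute $\Sigma$. Then run $O(n/k)$ further sweeps with $W=\{t\}$, printing the strong links after each. This takes $O(n^3/k)$ evaluations and $O(k)$ accumulators.

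For exact arithmetic, store integer multiples of $1/(2\operatorname{lcm}(1,\dots,N))$. By Chebyshev's bound on this least common multiple, an accumulator needs $O(n)$ bits. When $M\le n^2/\log n$, a suitable $k=\Theta(M/n)$ keeps the memory $O(k^2\log n+kn)$ below $M$. This proves part 1.

For precision $b$, round each summand to a multiple of $2^{-b-2}$. Every weight and the threshold then have error at most $2^{-b-2}$, so all clearly strong and clearly weak links are classified correctly. The memory is $O(k^2\log n+kb)$. Taking $k=\Theta(\min\{M/b,\sqrt{M/\log n}\})$ proves part 2.

For part 3, take $b=\lceil4\log n\rceil$ and $k=\Theta(\sqrt{M/\log n})$, so that $O(k^2)$ accumulators fit in memory. For Update, compute the threshold and sweep over all pairs of blocks of $T$. Running the same sweeps on $S$ alongside identifies the links that changed.

For Neighborhoods, let $W$ be a block of test points, and let $X$, $Y$ and $z$ range over $S$ only. For each $t\in W$, the counts give $V^S_{x,y}$ and $V^{S\cup\{t\}}_{t,y}-1$. As in [12],
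$$V^{S\cup\{t\}}_{x,y}=V^S_{x,y}+I\big(t\in U^{S\cup\{t\}}_{x,y}\big),$$
and the stored dissimilarities determine the indicator. Thus $O(n/k)$ sweeps give the thresholds for all test points in $W$, and $O(n/k)$ more give their links.

Each task uses $O(n^2/k^2)$ sweeps, for a total of $O((n^4\log n)/M)$ evaluations. $\square$

## 5. Discussion

The bounds are asymptotic, and their constants are far too weak to predict performance on datasets of practical size. They are tight for the number of evaluations, but we do not claim that Algorithm 2.1 is optimal in its other operations. The hard datasets are also high-dimensional. Once all coordinates fit in memory, no evaluations are needed, so the total running time for low-dimensional data requires a different analysis.

One polynomial gap remains. For a single test point with weights to $O(\log n)$ bits and $C\log n\le M\le cn$, we obtain $\Omega(n^3/M)$ and $O(n^3\sqrt{(\log n)/M})$. Our method cannot help once the answer fits in memory. In particular, it gives no bound for the one-bit decision of whether a test point is an outlier.

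### Conclusions

For exact online PaLD with subquadratic memory, the product of memory and evaluations is $n^4$ up to a logarithmic factor, throughout the range of Theorem 1. Direct computation and the algorithm of Foley and Lee lie, up to logarithms, at the two ends of this range. The same trade-off governs listing the neighborhoods of many test points and updating the strong network, where no high precision is involved.
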